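# Heat-Kernel Stability on General Manifolds via Brownian Bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

A numerical solver for the manifold heat kernel must start from an approximation at a positive time. Ko and Lee (2026) proved that a uniform relative error in this initializer controls the later errors in the density, the log-density and the score. We give a simpler proof with the same constants. The relative error at a later time is the average of the initial relative error under a Brownian bridge, and the three bounds follow from this identity and its gradient. The required smoothness comes from the Chapman–Kolmogorov equation, which also shows that the integrability hypothesis in the original score bound always holds.

## 1. Introduction

Score-based generative models on a Riemannian manifold are trained against the logarithmic gradient of the heat kernel (De Bortoli et al., 2022). On most manifolds this kernel has to be computed numerically. Ko and Lee (2026) prescribe an approximation at a small time $t_0>0$ and evolve it with a physics-informed neural network (PINN).

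Their main theorem (Theorem 4.1, made precise as Theorem C.1) says that the exact heat flow tolerates such an initialization. A relative error $\varepsilon$ at time $t_0$ causes errors of order $\varepsilon$ in the density, the log-density and the score. Their proof estimates the difference of the two solutions, then estimates its gradient, and then converts the two estimates into a score bound. It assumes that a certain gradient integral is finite, and refers to Li–Yau-type estimates for cases where this holds.

Our starting point is that *all three conclusions concern the ratio of the two solutions, and this ratio is an average*. We (i) read the theorem off from this average and its gradient, (ii) obtain the required regularity from an elementary lemma that also removes the finiteness assumption, and (iii) identify the optimal score constant to first order in $\varepsilon$. The complete proof consists of Appendices A and B.1.

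## 2. Related Work

**Stability of heat-kernel surrogates.** The closest work is Ko and Lee (2026). The theorem is theirs, and we know of no other proof of it. Like them, we rely on positivity, the Chapman–Kolmogorov equation and the triangle inequality. Section 4.2 compares the arguments.

**Bridges and density ratios.** The bridge density is classical, as is dividing by a positive solution (Doob's transform); see Hsu (2002). Elworthy and Li (1994) and Hsu (1999) use conditioned diffusions to study derivatives of the heat kernel. For Euclidean diffusion models, Stéphanovitch (2025) studies score regularity through the density ratio to a Gaussian. Scarvelis and Solomon (2025) compute the first variation of the score with respect to the initial law. Their formula is a linearized Euclidean counterpart of (3) below.

**Differentiation of kernels.** Smoothness of the heat flow of an $L^2$ function is standard (Grigor'yan, 2009, Chapter 7). We prove what we need in Appendix A. The idea of controlling difference quotients by a Gram kernel is borrowed from the theory of reproducing kernels (Steinwart and Christmann, 2008, Lemma 4.34; see also El-Boukkouri et al., 2026).

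## 3. Background

**Definitions and notations.** Throughout, $(\mathcal M,g)$ is a connected complete Riemannian manifold without boundary. We write $\Delta$ for its Laplace–Beltrami operator and $dy$ for its volume measure. Integrals without limits are over $\mathcal M$. The operators $\nabla$ and $\Delta$ act on the variable $x$.

**The heat kernel.** We use only the basic properties of the minimal heat kernel $p(t,x,y)$ (Grigor'yan, 2009). It is smooth and strictly positive on $(0,\infty)\times\mathcal M\times\mathcal M$, it is symmetric in $x$ and $y$, it solves $\partial_tp=\Delta p$, and it satisfies the Chapman–Kolmogorov equation

$$
\int p(s,x,y)\,p(s',y,x')\,dy=p(s+s',x,x'). \tag{1}
$$

For a fixed $x_0\in\mathcal M$, put $p_{t|0}(x)=p(t,x,x_0)$. Symmetry and (1) give $\int p_{t|0}^2\,dy=p(2t,x_0,x_0)$, so $p_{t|0}\in L^2(\mathcal M)$.

## 4. Methods

### 4.1. The relative error as a bridge average

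Let $q$ approximate $p_{t_0|0}$, and let $\tilde p(t,x)=\int p(t-t_0,x,y)\,q(y)\,dy$ be its heat flow. For $t>t_0$, define

$$
h(y)=\frac{q(y)}{p_{t_0|0}(y)}-1,\qquad
w(t,x)=\frac{\tilde p(t,x)}{p_{t|0}(x)},\qquad
b(t,x,y)=\frac{p(t-t_0,x,y)\,p_{t_0|0}(y)}{p_{t|0}(x)}.
$$

By (1), $b(t,x,\cdot)$ is a probability density. It describes the position at time $t_0$ of the Brownian bridge that leaves $x_0$ at time $0$ and reaches $x$ at time $t$, although the proof does not need this interpretation. The definition of $\tilde p$ now reads

$$
w=1+\int h\,b\,dy. \tag{2}
$$

The log-density error is $\log w$. Since $h$ does not depend on $x$, the score error is

$$
\nabla\log w=\frac1w\int h\,\nabla b\,dy. \tag{3}
$$

Inserting $|h|\le\varepsilon$ into these two formulas gives the theorem.

**Theorem 4.1.** *If $|q-p_{t_0|0}|\le\varepsilon\,p_{t_0|0}$ on $\mathcal M$ with $0\le\varepsilon<1$, then for all $t>t_0$ and $x\in\mathcal M$,*

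$$
|w-1|\le\varepsilon,\qquad
|\log w|\le\frac{\varepsilon}{1-\varepsilon},\qquad
\|\nabla\log w\|\le\frac{\varepsilon}{1-\varepsilon}\int\|\nabla b\|\,dy.
$$

*The last integral is locally bounded on $(t_0,\infty)\times\mathcal M$.*

Theorem B.1 gives the full statement with the constants of Ko and Lee. Appendix B.2 adds a direct proof of their companion result for a nonzero PINN residual.

### 4.2. Comparison with the earlier proof

**Estimates.** The earlier proof bounds $\tilde p-p_{t|0}$ and $\nabla(\tilde p-p_{t|0})$. It then splits the score error into two fractions and estimates each one. Dividing by $p_{t|0}$ at the outset removes the intermediate gradient bound and the conversion, because (3) is already the score error.

**Regularity.** The earlier argument takes the smoothness of $\tilde p$ as known. To differentiate under the integral, it assumes that the constant $\bar A_\delta$ of Theorem B.1 is finite. Checking that assumption is left to heat-kernel gradient bounds such as those of Li and Yau (1986). Lemma A.1 supplies smoothness, differentiation and finiteness together, using only (1) and basic measure theory. It needs no curvature hypothesis or Gaussian estimate.

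## 5. Worked examples

### 5.1. The worst initializer

Fix $(t,x)$ with $t>t_0$, and set

$$
\kappa(t,x)=\max_{v\in T_x\mathcal M,\ \|v\|=1}\int|\langle\nabla b,v\rangle|\,dy.
$$

Pairing (3) with unit vectors bounds the score error by $\frac{\varepsilon}{1-\varepsilon}\kappa$. Conversely, take a maximizing $v$ and the initializer with $h(y)=\varepsilon\operatorname{sign}\langle\nabla b(t,x,y),v\rangle$. Since $w\le1+\varepsilon$, its score error at $(t,x)$ is at least $\frac{\varepsilon}{1+\varepsilon}\kappa$. Thus $\kappa$ is the optimal constant to first order in $\varepsilon$.

### 5.2. Euclidean space $\mathbb R^d$

Write $s=t-t_0$. Here $b$ is the Gaussian density with mean $m=(t_0x+sx_0)/t$ and covariance $(2st_0/t)I$, so $\nabla b=b\,(y-m)/(2s)$. The first absolute moment of a one-dimensional Gaussian gives $\kappa=\sqrt{t_0/(\pi ts)}$. Hence

$$
\|\nabla\log\tilde p-\nabla\log p_{t|0}\|\le\frac{\varepsilon}{1-\varepsilon}\sqrt{\frac{t_0}{\pi t\,(t-t_0)}}.
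$$

This bound is independent of $x$ and $d$. The constant $\bar A_\delta+B_\delta$ of Theorem B.1 grows with the radius of the domain, since here $B_\delta=r_{\max}/(2(t_0+\delta))$.

## 6. Conclusion

The stability theorem of Ko and Lee follows from one averaging identity and its gradient. It holds on every connected complete manifold without an additional integrability hypothesis.

**Limitations.** The earlier proof is already elementary, and our tools are classical. The gain is a more direct derivation with fewer analytic inputs. As in the original theorem, the relative initialization error must be small on all of $\mathcal M$.

**Future work.** Formulas (2) and (3) weight the initial error by $b$ and $\nabla b$. Tail bounds for these weights could therefore cover initializers that are accurate only near $x_0$.

## A. Mathematical Details

Write $z=(s,x)\in(0,\infty)\times\mathcal M$ and $k_z(y)=p(s,x,y)$. Let $\partial^\alpha$ denote a partial derivative in $z$, of any order, in local coordinates.

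**Lemma A.1** (Differentiation under the integral)**.** *Let $f\in L^2(\mathcal M)$. For every $\alpha$, the integral $\int|\partial^\alpha k_z|\,|f|\,dy$ is locally bounded in $z$. The function $u(z)=\int k_zf\,dy$ is smooth, and $\partial^\alpha u=\int(\partial^\alpha k_z)f\,dy$.*

*Proof.* By symmetry and (1), the function

$$
G(z,z'):=\int k_z\,k_{z'}\,dy=p(s+s',x,x')
$$

is smooth. Let $T^\alpha_\eta$ be the iterated difference quotient with step $\eta$ corresponding to $\partial^\alpha$. On smooth functions it converges pointwise to $\partial^\alpha$ as $\eta\to0$. It commutes with integration in $y$, being a finite linear combination of translations in $z$. Fatou's lemma therefore gives

$$
\int(\partial^\alpha k_z)^2dy
\le\liminf_{\eta\to0}\int(T^\alpha_\eta k_z)^2dy
=\lim_{\eta\to0}T^\alpha_{\eta,z}T^\alpha_{\eta,z'}G\,\big|_{z'=z}
=\partial_z^\alpha\partial_{z'}^\alpha G\,\big|_{z'=z}.
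$$

The right side is continuous in $z$, so Cauchy–Schwarz proves the first claim.

Put $u_\alpha(z)=\int(\partial^\alpha k_z)f\,dy$. The first claim justifies Fubini's theorem in

$$
u_\alpha(z+ae_i)-u_\alpha(z)=\int_0^a u_{\alpha+e_i}(z+re_i)\,dr,
$$

where $e_i$ is a coordinate direction and $|a|$ is small. The integrand is locally bounded, so every $u_\alpha$ is locally Lipschitz. The integrand is then continuous, and so $\partial_iu_\alpha=u_{\alpha+e_i}$. ∎

## B. Statements and proofs

### B.1. Stability with an approximate initializer

**Theorem B.1** (Ko and Lee, 2026, Theorem C.1, without the finiteness hypothesis)**.** *Let $\mathcal M$, $p$ and $x_0$ be as in Section 3. Fix $t_0>0$ and $\varepsilon\in[0,1)$, and let $q:\mathcal M\to(0,\infty)$ be measurable with $|q/p_{t_0|0}-1|\le\varepsilon$ on $\mathcal M$. Define the mild solution*

$$
\tilde p(t_0,\cdot)=q,\qquad \tilde p(t,x)=\int p(t-t_0,x,y)\,q(y)\,dy\quad(t>t_0).
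$$

*On $(t_0,\infty)\times\mathcal M$, the function $\tilde p$ is finite and smooth and satisfies $\partial_t\tilde p=\Delta\tilde p$. It obeys the following bounds.*

**(a) Relative error.** *For all $t\ge t_0$ and $x\in\mathcal M$,*

$$
(1-\varepsilon)\,p_{t|0}(x)\le\tilde p(t,x)\le(1+\varepsilon)\,p_{t|0}(x).
$$

**(b) Log-density.** *For all $t\ge t_0$ and $x\in\mathcal M$,*

$$
|\log\tilde p(t,x)-\log p_{t|0}(x)|\le\max\{-\log(1-\varepsilon),\,\log(1+\varepsilon)\}\le\frac{\varepsilon}{1-\varepsilon}.
$$

**(c) Score.** *Let $t_{\max}>t_0$, $0<\delta\le t_{\max}-t_0$ and $r_{\max}>0$. Put $D_\delta=[t_0+\delta,t_{\max}]\times\{x:d(x,x_0)\le r_{\max}\}$ and*

$$
\bar A_\delta=\sup_{D_\delta}\frac{1}{p_{t|0}(x)}\int\|\nabla p(t-t_0,x,y)\|\,p_{t_0|0}(y)\,dy,\qquad
B_\delta=\sup_{D_\delta}\|\nabla\log p_{t|0}(x)\|.
$$

*Both constants are finite, and on $D_\delta$,*

$$
\|\nabla\log\tilde p-\nabla\log p_{t|0}\|\le\frac{\varepsilon}{1-\varepsilon}\,(\bar A_\delta+B_\delta).
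$$

*Proof.* Let $h,w,b$ be as in Section 4.1.

**Step 1: Regularity.** The functions $p_{t_0|0}$, $q$ and $h\,p_{t_0|0}$ are bounded in absolute value by $2p_{t_0|0}\in L^2$, so Lemma A.1 applies to each. Hence $\tilde p$ is finite and smooth for $t>t_0$, it inherits the heat equation from $p$, and (2) may be differentiated under the integral. The expression defining $\bar A_\delta$ is locally bounded by the lemma, and the one defining $B_\delta$ is continuous. Both constants are finite because $D_\delta$ is compact (Hopf–Rinow).

**Step 2: The average.** For $t>t_0$, we have $b>0$ and $\int b\,dy=1$ by (1). Therefore

$$
|w-1|=\Big|\int h\,b\,dy\Big|\le\varepsilon.
$$

This is (a), which at $t=t_0$ is the hypothesis. Taking logarithms gives (b), since

$$
\log(1+\varepsilon)\le-\log(1-\varepsilon)=\log\Big(1+\frac{\varepsilon}{1-\varepsilon}\Big)\le\frac{\varepsilon}{1-\varepsilon}.
$$

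**Step 3: Its gradient.** Using $|h|\le\varepsilon$ and $w\ge1-\varepsilon$,

$$
\|\nabla\log w\|=\frac1w\Big\|\int h\,\nabla b\,dy\Big\|\le\frac{\varepsilon}{1-\varepsilon}\int\|\nabla b\|\,dy,
$$

where

$$
\nabla b=\frac{\nabla p(t-t_0,x,y)\,p_{t_0|0}(y)}{p_{t|0}(x)}-b\,\nabla\log p_{t|0}(x).
$$

On $D_\delta$, these two terms have $L^1(dy)$ norms at most $\bar A_\delta$ and $B_\delta$ respectively. This proves (c). ∎

### B.2. Stability with a nonzero residual

Ko and Lee prove the next statement by exponentiating, constructing a subsolution and a supersolution, and invoking the parabolic comparison principle. The classical maximum-point argument applies directly to the logarithms, because the quadratic terms cancel at the maximum.

**Theorem B.2** (Ko and Lee, 2026, Theorem C.3)**.** *Let $0<t_0<t_{\max}$, and let $\Omega\subseteq\mathcal M$ be a compact domain with smooth, possibly empty, boundary. Put*

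$$
Q=[t_0,t_{\max}]\times\Omega,\qquad \partial_pQ=(\{t_0\}\times\Omega)\cup([t_0,t_{\max}]\times\partial\Omega).
$$

*Write $\mathcal R[f]=\partial_tf-\Delta f-\|\nabla f\|^2$ and $\phi=\log p_{t|0}$, so that $\mathcal R[\phi]=0$. Suppose that $\hat\phi$ is smooth, that $|\mathcal R[\hat\phi]|\le\varepsilon_R$ on $Q$, and that $|\hat\phi-\phi|\le\varepsilon_B$ on $\partial_pQ$. Then*

$$
|\hat\phi-\phi|\le\varepsilon_B+\varepsilon_R(t-t_0)\quad\text{on }Q.
$$

*Proof.* Fix $\sigma\in\{1,-1\}$ and $\lambda>\varepsilon_R$, and let $\psi=\sigma(\hat\phi-\phi)-\lambda(t-t_0)$. Suppose that $\psi$ attains its maximum over $Q$ outside $\partial_pQ$. At that point $\nabla\hat\phi=\nabla\phi$, $\partial_t\psi\ge0$ and $\Delta\psi\le0$, so

$$
\varepsilon_R\ge\sigma\big(\mathcal R[\hat\phi]-\mathcal R[\phi]\big)=\partial_t\psi-\Delta\psi+\lambda\ge\lambda,
$$

a contradiction. The maximum is therefore attained on $\partial_pQ$, and $\psi\le\varepsilon_B$ on $Q$. Letting $\lambda\downarrow\varepsilon_R$ for both signs $\sigma$ gives the bound. ∎
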